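# The Limits of Label-Free Feature Design for Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier transfers between two tasks when its features make the tasks look alike and still predict the label. Dredze, Blitzer, Crammer and Pereira expressed this in a bound that requires the two feature distributions to be within a ratio $\lambda$. How small can the best choice of features make this bound? We study a designer who knows two finitely supported input distributions and may randomize, but must fix the features before learning which rule in a known class labels both tasks.

For linear rules in three dimensions, we construct distributions with arbitrarily small $\mathcal H\Delta\mathcal H$-divergence on which every design fails. For some rule with equal label frequencies, the bound is at least $1/6$, and the two errors of every classifier sum to at least $2/(3(\lambda+1))$. We then determine when such failure is possible for linear rules in $\mathbb R^d$, $d\ge2$. Agreement within $\delta$ on all events defined by $d-1$ halfspaces does not prevent it, however small $\delta$ is. With $d$ halfspaces and $d$ fixed, the best bound, apart from its sampling term, has worst-case value $\Theta(\delta^{1/(d+1)})$ if the tasks share a feature map and $\Theta(\delta^{1/d})$ if each has its own.

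## 1. Transfer by Feature Design

Two hospitals that pool their records must agree on a common form before they know which questions researchers will ask. A form that hides the differences between the hospitals may also hide the answers. The designer of features for transfer learning has the same difficulty.

Dredze et al. (2006) analyze a learner that first fixes a representation and then trains on labeled source data. Their bound on the target error is small if the features are predictive, the induced labeling functions agree, and the induced distributions are within a ratio $\lambda$ close to one. They show experimentally that hand-designed *user-centric* features, which depend on the recipient of an email, transfer well between users. They do not ask when a representation with a small bound exists.

In this work we optimize the bound over all representations chosen before the labeling rule is known. For user-centric representations the optimum equals, within a factor of two, the crossing number of the best coupling of the two input distributions. For linear rules we find exactly how many halfspaces a test of similarity must combine in order to control this number, and we find the optimal exponents. Throughout, the distributions have finite support and are known to the designer, and representations may be randomized.

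The theory of transfer has changed considerably since that bound appeared. Ben-David et al. (2007; 2010) replaced the ratio $\lambda$ by divergences defined through the hypothesis class, which led to methods that learn invariant features (Ganin et al., 2016). Johansson et al. (2019) and Zhao et al. (2019) exhibit particular invariant representations that transfer badly. Zhao et al. also bound from below the joint error of every invariant representation, in terms of the difference between the label frequencies. Lechner et al. (2021) prove impossibility results for fair representations that are reused when the input distribution changes or when the fairness criterion depends on the labels. Hu et al. (2026) determine how many bits are needed for features that serve a whole class of rules under one distribution.

These results leave open whether aligned and predictive features exist for two fixed tasks that no pair of hypotheses can tell apart. We show that they need not, even with three dimensions and three candidate rules. The lower bound of Zhao et al. gives nothing on our example, because its label frequencies are equal.

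Section 2 describes the problem informally. Section 3 relates the optimized bound to the crossing number. Section 4 states the results for linear rules, and Sections 5 and 6 prove the lower and upper bounds. We end with open questions.

## 2. Problem Setup

Consider two email users, Petra and Quinn. They receive different messages but decide whether to reply by the same rule. A designer may study both message streams in full and knows a class containing the rule. After the features are fixed, we train on Petra's labeled mail and test on Quinn's. The designer's uncertainty about the rule is essential, since otherwise the rule itself could be the only feature.

Suppose that messages have three attributes and that the rule is to reply when a particular attribute is positive. Petra's messages have an even number of negative attributes, and Quinn's have an odd number. Any two attributes can look the same in both inboxes. Yet whenever the designer gives the same features to a message of Petra's and a message of Quinn's, one of the three possible rules labels those messages differently.

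If the attributes take the values $\pm1$, a linear classifier can detect the difference between the users by isolating a corner of the cube. We will hide the difference from every pair of linear classifiers, and show that this cannot be done in the plane.

## 3. Theoretical Analysis

Let $P$ and $Q$ be the finitely supported source and target distributions, and let $S$ be the union of their supports. Let $\mathcal F$ be a class of $\{0,1\}$-valued rules. Only values on $S$ matter, so we treat $\mathcal F$ as finite.

A *user-centric representation* $\mathcal R$ is a pair of randomized maps $\mathcal R_P,\mathcal R_Q$ from $S$ to a finite feature space $\mathcal Z$. It is *shared* if $\mathcal R_P=\mathcal R_Q$. The fixed function in the analysis of Dredze et al. is a deterministic shared representation. Randomization can be viewed as reading an independent part of the message that is irrelevant to the label.

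The representation induces distributions $\tilde P,\tilde Q$ on $\mathcal Z$. A rule $f$ induces functions $\tilde f_P,\tilde f_Q$, the conditional probabilities that $f(x)=1$ given the features. A classifier $h:\mathcal Z\to\{0,1\}$ has errors

$$\epsilon_P(h)=\mathrm E_{\tilde P}|\tilde f_P-h|,\qquad \epsilon_Q(h)=\mathrm E_{\tilde Q}|\tilde f_Q-h|.$$

Let $\lambda\in[1,\infty]$ be the least number with $\tilde P\le\lambda\tilde Q$ and $\tilde Q\le\lambda\tilde P$. Let $\tau$ be the total variation distance between $\tilde P$ and $\tilde Q$. Since $|\tilde P-\tilde Q|\le\frac{\lambda-1}{\lambda+1}(\tilde P+\tilde Q)$ pointwise,

$$1-\tau\ge\frac2{\lambda+1},\qquad 4\tau\le2(\lambda-1).\tag{1}$$

Dredze et al. bound the target error of the source empirical risk minimizer by a sampling term plus

$$B(\mathcal R,f)=\min_h\epsilon_Q(h)+2\min\Big\{\mathrm E_{\tilde P}|\tilde f_P-\tilde f_Q|,\ \mathrm E_{\tilde Q}|\tilde f_P-\tilde f_Q|\Big\}+2(\lambda-1).$$

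We let $h$ range over all classifiers, so our lower bounds hold for every hypothesis space. Our upper bounds use $\mathcal Z=S$ and $h=f$, so they hold with hypothesis space $\mathcal F$ and do not inflate the sampling term. Define

$$B_{\rm uc}=\inf_{\mathcal R}\max_{f\in\mathcal F}B(\mathcal R,f),\qquad B_{\rm sh}=\inf_{\mathcal R\text{ shared}}\max_{f\in\mathcal F}B(\mathcal R,f).$$

The next definition is a fractional, two-color form of the crossing number of Chazelle and Welzl (1989).

**Definition 1** *The crossing number of $P$ and $Q$ is*

$$\kappa=\min_\pi\max_{f\in\mathcal F}\ \Pr_{(x,y)\sim\pi}[f(x)\ne f(y)],$$

*where $\pi$ ranges over the couplings of $P$ and $Q$.*

**Theorem 1** *For every class $\mathcal F$ and all finitely supported $P,Q$,*

$$\kappa/2\le B_{\rm uc}\le2\kappa,\qquad B_{\rm uc}\le B_{\rm sh}\le11\sqrt\kappa .$$

Good features therefore exist precisely when the two inboxes can be paired so that no rule separates many pairs. Section 6.2 shows that the square root is necessary. Couplings are a familiar way to align distributions (Courty et al., 2017; Gordaliza et al., 2019), but here the transport cost is chosen by an adversary.

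To see this, let $\mu$ be a distribution on $\mathcal F$ and define the pseudometric $\rho_\mu(x,y)=\Pr_{f\sim\mu}[f(x)\ne f(y)]$. Put $W_\mu(P,Q)=\min_\pi\mathrm E_\pi\rho_\mu$. The minimax theorem and Kantorovich duality give

$$\kappa=\max_\mu W_\mu(P,Q),\qquad W_\mu(P,Q)=\max_\varphi\,(\mathrm E_P\varphi-\mathrm E_Q\varphi),\tag{2}$$

where $\varphi$ ranges over the functions that are 1-Lipschitz for $\rho_\mu$. We say that $\mu$ *separates $P$ and $Q$ by $\sigma$* if $\rho_\mu\ge\sigma$ on $\operatorname{supp}P\times\operatorname{supp}Q$.

**Lemma 1** *Every representation has $\max_fB(\mathcal R,f)\ge\kappa/2$. If $\mu$ separates $P$ and $Q$ by $\sigma$, then for some $f$ in the support of $\mu$,*

$$B(\mathcal R,f)\ge\sigma/2\qquad\text{and}\qquad\epsilon_P(h)+\epsilon_Q(h)\ge\sigma(1-\tau)\ \text{ for every }h.$$

*Proof.* Put $m(z)=\min\{\tilde P(z),\tilde Q(z)\}$ and

$$\pi_0(x,y)=\sum_{z:\,m(z)>0}m(z)\,P(x\mid z)\,Q(y\mid z).$$

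This measure has mass $1-\tau$, and its marginals are at most $P$ and $Q$. Let $c(f)$ be the $\pi_0$-mass of the pairs with $f(x)\ne f(y)$. For such a pair, $h(z)$ is wrong on $x$ or on $y$. Hence $c(f)\le\epsilon_P(h)+\epsilon_Q(h)$ for every $h$.

Writing $a=\tilde f_P(z)$ and $b=\tilde f_Q(z)$, we have $c(f)=\sum_zm(z)(a+b-2ab)$. Moreover,

$$a+b-2ab\le|a-b|+2\min\{b,1-b\}.$$

For $b\le1/2$ this follows from $a+b\le|a-b|+2b$. The other case follows on replacing $(a,b)$ by $(1-a,1-b)$. Since $\min_h\epsilon_Q(h)=\mathrm E_{\tilde Q}\min\{b,1-b\}$, inequality (1) gives $c(f)+\tau\le2B(\mathcal R,f)$.

We can complete $\pi_0$ to a coupling by adding mass $\tau$, so $\kappa\le\max_fc(f)+\tau$. This proves the first claim. Under separation, $\mathrm E_\mu c(f)\ge\sigma(1-\tau)$. Any $f$ with $c(f)\ge\sigma(1-\tau)$ satisfies the remaining claims. ∎

For upper bounds we use the triangle inequality $\mathrm E_{\tilde P}|\tilde f_P-\tilde f_Q|\le\epsilon_P(h)+\lambda\epsilon_Q(h)$. It shows that, for any $h$,

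$$B(\mathcal R,f)\le2\epsilon_P(h)+(1+2\lambda)\epsilon_Q(h)+2(\lambda-1).\tag{3}$$

For a possibly randomized map $G:S\to S$, write $GP$ for the image of $P$. Define the *distortion* of $G$ by

$$D_\mu(G)=\sum_x(P(x)+Q(x))\,\mathrm E\,\rho_\mu(x,G(x)).$$

**Lemma 2** *Let $0<\eta\le1/3$. Suppose that for every $\mu$ some $G:S\to S$ satisfies $D_\mu(G)+W_\mu(GP,GQ)/\eta\le\beta$. Then $B_{\rm sh}\le5\beta+6\eta$.*

*Proof.* Let $\mathcal K$ be the compact convex set of randomized maps $K:S\to S$ with $|KP-KQ|\le\eta(KP+KQ)$ pointwise. We first find, for each $\mu$, some $K\in\mathcal K$ with $D_\mu(K)\le\beta$.

Apply $G$, and put $s=GP+GQ$ and $\nu=GP-GQ$. By (2), the transport cost depends only on $\nu$. So there are weights $w(x,y)\ge0$ with marginals $\nu^+$ and $\nu^-$ such that $\sum w\rho_\mu=W_\mu(GP,GQ)$.

Leave the points with $\nu(x)=0$ in place. Split every other point at random into parcels, one for each pair containing it, with probabilities proportional to $w$. Write $\theta=s/|\nu|$. The two parcels belonging to a pair $(x,y)$ of weight $w$ have $\nu$-masses $w$ and $-w$, and $s$-masses $w\theta(x)$ and $w\theta(y)$.

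If both $\theta(x)$ and $\theta(y)$ are at least $1/\eta$, leave both parcels in place. Otherwise move the parcel of smaller $s$-mass onto the other. Their $\nu$-masses then cancel, at a distortion of at most $w\rho_\mu(x,y)/\eta$. Every resulting parcel has absolute $\nu$-mass at most $\eta$ times its $s$-mass. The composite map $K$ therefore lies in $\mathcal K$, and $D_\mu(K)\le\beta$ by the triangle inequality.

Under the shared representation $K$, the quantity $\epsilon_P(f)+\epsilon_Q(f)$ is linear in $K$, and its average over $f\sim\mu$ is $D_\mu(K)$. By the minimax theorem, a single $K\in\mathcal K$ makes it at most $\beta$ for every $f$. This $K$ has $\lambda\le\frac{1+\eta}{1-\eta}\le1+3\eta\le2$. Now apply (3) with $h=f$. ∎

*Proof of Theorem 1.* Lemma 1 gives the lower bound, and $B_{\rm uc}\le B_{\rm sh}$ by definition. Take an optimal coupling $\pi$. Let $\mathcal R_Q$ be the identity, and let $\mathcal R_P$ replace $x$ by a draw from $\pi(\cdot\mid x)$. Then $\lambda=1$, $\epsilon_Q(f)=0$ and $\epsilon_P(f)\le\kappa$, so (3) gives $B_{\rm uc}\le2\kappa$.

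Lemma 2 with $G$ the identity gives $B_{\rm sh}\le5\kappa/\eta+6\eta$. Take $\eta=\sqrt\kappa$ if $0<\kappa\le1/9$, and let $\eta\to0$ if $\kappa=0$. A constant representation always gives $B_{\rm sh}\le3$, which covers $\kappa>1/9$. ∎

## 4. Linear Reply Rules

The reply predictor of Dredze et al. is linear. From now on, $\mathcal F$ is the class of affine halfspaces in $\mathbb R^d$. We ask how similar two users must appear to linear classifiers before good features are certain to exist.

**Definition 2** *The divergence $\Delta_r(P,Q)$ is the largest value of $|P(A)-Q(A)|$ over the events $A$ that are Boolean combinations of $r$ halfspaces.*

Let $\Delta_\oplus=\max_{f,g}|P(f\ne g)-Q(f\ne g)|$, which is the $\mathcal H\Delta\mathcal H$-divergence up to normalization. Then $\Delta_\oplus\le\Delta_2\le3\Delta_\oplus$, by the identity $fg=(f+g-f\oplus g)/2$ and its analogues for the other three cells. On the raw inputs, the source and target errors of any halfspace differ by at most $\Delta_2$. Thus a small $\Delta_2$ makes transfer easy with no feature design at all.

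**Theorem 2** *Let $1\le r<d$, $\delta>0$ and $\sigma=1/(r+1)$. There are finitely supported $P,Q$ on $\mathbb R^d$ with $\Delta_r(P,Q)\le\delta$ such that the following hold.*

1. *Each rule $f_i(x)=\mathbb 1[x_i\ge0]$ has label frequency $1/2$ under both distributions.*
2. *For every user-centric representation there is $i\le r+1$ such that $B(\mathcal R,f_i)\ge\sigma/2$ and, under the rule $f_i$, every classifier satisfies*
$$\epsilon_P(h)+\epsilon_Q(h)\ \ge\ \sigma(1-\tau)\ \ge\ \frac{2\sigma}{\lambda+1}.$$

*If $r=2$ and $d=2^k-1$, the same holds with $\sigma=(d-1)/(2d)$ and $i\le d$.*

The example announced in the abstract is the case $r=2$, $d=3$. The next theorem shows that the restriction $r<d$ is exactly the right one.

**Theorem 3** *There is an absolute constant $C$ such that, for all $d\ge2$ and $0<\delta\le1$,*

$$\frac{\delta^{1/d}}{12d}\le\sup B_{\rm uc}\le C\delta^{1/d},\qquad\frac{\delta^{1/(d+1)}}{32d}\le\sup B_{\rm sh}\le C\delta^{1/(d+1)}.$$

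*The suprema are over finitely supported $P,Q$ on $\mathbb R^d$ with $\Delta_d(P,Q)\le\delta$.*

The upper bounds do not depend on the size or scale of the supports, and they require no margin. Together, the theorems show that a small $\mathcal H\Delta\mathcal H$-divergence guarantees good aligned features in the plane and in no higher dimension.

### 4.1. Related Work on Halfspace Distances

The closest geometric result is due to Zaitsev (1998). He constructs planar distributions whose projections on every line are arbitrarily close in total variation, although their distribution functions differ by $1/2$. This is the instability behind the case $r=1$, $d=2$ of Theorem 2, with a stronger notion of closeness. His distributions are distinguished by a quadrant, so their $\mathcal H\Delta\mathcal H$-divergence is large.

Bobkov and Götze (2024) and Carlier et al. (2025) bound Euclidean transport distances by powers of distances between one-dimensional projections, under moment or support conditions. By (2), we need a bound that holds for every $\rho_\mu$, and Theorem 2 shows that one-dimensional projections cannot supply it.

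Yang et al. (2013) show that a distribution on a class of VC dimension $d$ is determined by its $d$-point marginals. Applied to the dual class, this explains why $\Delta_d=0$ forces $P=Q$. We use their missing-pattern argument in Section 5.

### 4.2. Two Facts about Halfspaces

Since $S$ is finite, we may assume that no point of $S$ lies on the boundary of a halfspace under consideration. The *pattern* of a point is the list of labels that a given list of halfspaces assigns to it.

**Lemma 3** *Suppose that the halfspaces $\{\ell_i\ge0\}$, $i\le k$, realize all $2^k$ patterns on $T\subseteq S$. Then the affine map $\ell=(\ell_1,\dots,\ell_k)$ is onto $\mathbb R^k$ and has a zero in the convex hull of $T$. In particular, $k\le d$.*

*Proof.* It suffices to show that $0$ is interior to the convex hull of $\ell(T)$. Otherwise some $u\ne0$ has $u\cdot\ell(x)\ge0$ throughout $T$. This fails at a point where $\ell_i(x)$ and $u_i$ have opposite signs whenever $u_i\ne0$. ∎

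**Lemma 4** *For every integer $t\ge d$, we have $\Delta_t\le(33t/d)^d\,\Delta_d$.*

*Proof.* Take $t$ halfspaces, and add to their boundaries $d+1$ hyperplanes that bound a simplex with $S$ in its interior. Perturb these $n\le3t$ hyperplanes into general position without changing any pattern on $S$. Each point of $S$ is then interior to a bounded cell, which is a simple polytope.

The Brianchon–Gram identity (see Beck & Robins, 2015) states that a full-dimensional polytope $V$ satisfies

$$\mathbb 1_V=\sum_F(-1)^{\dim F}\,\mathbb 1_{V_F}.$$

Here $F$ runs over the nonempty faces, including $V$ itself, and $V_F$ is the intersection of the facet halfspaces whose boundaries contain $F$. For a simple polytope, each $V_F$ involves at most $d$ halfspaces, and there are at most $2^d$ faces per vertex. Hence $|P(V)-Q(V)|$ is at most $2^d\Delta_d$ times the number of vertices of $V$.

Each of the $\binom nd$ vertices of the arrangement belongs to at most $2^d$ cells. Summing over the bounded cells gives

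$$\Delta_t\le4^d\binom nd\Delta_d\le(12et/d)^d\Delta_d .\qquad∎$$

Since also $\Delta_d\le\Delta_r$ for $r\ge d$, the exponents in Theorem 3 are the same for every fixed $r\ge d$.

## 5. Constructing the Users

We give the attributes of a message independent magnitudes spread over many scales. A linear classifier then almost always reads the sign of at most one attribute, and which attribute it reads does not depend on the signs.

**Lemma 5** *Let $A,A'$ be distributions on $\{\pm1\}^d$ with the same marginal on every set of at most $r$ coordinates. Put $L=d^2+1$. Let $P$ be the distribution of*

$$(s_1L^{e_1},\dots,s_dL^{e_d}),$$

*where $s\sim A$ and, independently, $e$ is uniform on $\{1,\dots,N\}^d$. Define $Q$ in the same way from $A'$. Then $\Delta_r(P,Q)\le rd^2/N$.*

*Proof.* Consider the halfspace $w_0+\sum_iw_ix_i\ge0$. Put $M_0=|w_0|$ and $M_i=|w_i|L^{e_i}$. Call $e$ *bad* if two nonzero terms $M_i,M_j$ with $i>j$ have ratio in $[1/d,d]$. Because $L>d^2$, once $M_j$ is fixed, at most one value of $e_i$ has this property. So $e$ is bad with probability at most $\binom{d+1}2/N\le d^2/N$.

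If $e$ is not bad, the largest term exceeds the sum of the other $d$ terms. Given $e$, the halfspace is then a function of at most one sign. If $e$ is bad for none of $r$ given halfspaces, their pattern is a function of at most $r$ signs. It therefore has the same conditional distribution under $P$ and $Q$. A union bound completes the proof. ∎

*Proof of Theorem 2.* Let $A$ and $A'$ be uniform on the sign vectors with $s_1\cdots s_{r+1}=1$ and $s_1\cdots s_{r+1}=-1$, respectively. Any $r$ coordinates are independent and uniform under both. This gives the first claim, and Lemma 5 with $N\ge rd^2/\delta$ gives $\Delta_r\le\delta$. The uniform distribution on $f_1,\dots,f_{r+1}$ separates $P$ and $Q$ by $1/(r+1)$. Lemma 1 and (1) give the second claim.

For $r=2$ and $d=2^k-1$, index the coordinates by the nonzero vectors $v\in\mathbb F_2^k$. Let $A$ be the distribution of $s(u)=((-1)^{u\cdot v})_v$ for uniform $u$, and let $A'$ be that of $-s(u)$. Both have pairwise independent uniform coordinates. The vectors $s(u)$ and $-s(u')$ differ exactly where $(u+u')\cdot v=0$, which holds for at least $(d-1)/2$ coordinates. Now argue as before, with $\mu$ uniform on $f_1,\dots,f_d$. ∎

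To hide a difference from $d$ halfspaces, we use many copies of this example. Any $d$ halfspaces can fully resolve only one of them.

**Lemma 6** *For $d\ge2$ and every integer $t\ge1$, there are finitely supported $P,Q$ on $\mathbb R^d$ with $\Delta_d\le2t^{-d}$ that some $\mu$ separates by $1/(2dt)$.*

*Proof.* Take the parity example with $r=d-1$ and $\Delta_{d-1}\le\gamma$, where $\gamma=t^{-d}/(d2^d)$. Scale it into $(-1,1)^d$ and translate it by $2v$ for each $v\in\{1,\dots,t\}^d$. Let $P$ and $Q$ be the averages of the $t^d$ translates.

Their supports occupy different open unit cubes of the integer grid. Hence the uniform distribution on the rules $\mathbb 1[x_i\ge j]$, for $1\le i\le d$ and $1\le j\le2t$, separates them by $1/(2dt)$.

Fix $d$ halfspaces. If they realize all patterns on one copy, Lemma 3 shows that $\ell$ is a bijection whose unique zero lies in the convex hull of that copy. These convex hulls are disjoint, so this happens for at most one copy. That copy contributes at most $t^{-d}$ to the divergence.

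For any other copy, let $\nu(y)$ be the difference between its two probabilities of the pattern $y\in\{0,1\}^d$. Some pattern is missing, and $\nu$ vanishes there. If $y$ and $y'$ differ in one coordinate, the event that the pattern is $y$ or $y'$ is defined by $d-1$ halfspaces. Thus $|\nu(y)+\nu(y')|\le\gamma$. Walking from the missing pattern gives $|\nu(y)|\le d\gamma$ for every $y$. After averaging, these copies together contribute at most $2^dd\gamma=t^{-d}$. ∎

*Proof of the lower bounds in Theorem 3.* Let $P,Q$ be given by Lemma 6, and put $\sigma=1/(2dt)$. For the user-centric bound take $t=\lceil(2/\delta)^{1/d}\rceil\le3\delta^{-1/d}$. Then $\Delta_d\le\delta$, and Lemma 1 gives $B_{\rm uc}\ge\sigma/2\ge\delta^{1/d}/(12d)$.

For the shared bound, put $\eta=\sigma/16$ and

$$P'=\tfrac{1+\eta}2P+\tfrac{1-\eta}2Q,\qquad Q'=\tfrac{1-\eta}2P+\tfrac{1+\eta}2Q.\tag{4}$$

Since $P'-Q'=\eta(P-Q)$, we have $\Delta_d(P',Q')\le2\eta t^{-d}\le t^{-(d+1)}$. Let $K$ be a shared representation for $P',Q'$, and let $\tau_0$ be the total variation distance between $KP$ and $KQ$. The distance between $KP'$ and $KQ'$ is $\eta\tau_0$.

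If $\tau_0\ge1/2$, then (1) shows that the last term of the bound is at least $2\eta=\sigma/8$. If $\tau_0<1/2$, apply Lemma 1 to $P$, $Q$ and $K$. It gives a rule for which every $h$ has $\epsilon_P(h)+\epsilon_Q(h)\ge\sigma/2$. Then $\epsilon_{Q'}(h)\ge\frac{1-\eta}2\cdot\frac\sigma2\ge\sigma/8$, so the first term of the bound is at least $\sigma/8$.

Thus $B_{\rm sh}\ge1/(16dt)$ for the pair $P',Q'$. Take $t=\lceil\delta^{-1/(d+1)}\rceil\le2\delta^{-1/(d+1)}$. ∎

## 6. Feature Design

We now build representations that match these exponents. For a given $\mu$, we describe a message by its labels under randomly drawn rules and reconstruct it from those labels at increasing accuracy. Treating an input as a concept to be learned goes back to Kremer et al. (1999), and summing transport costs over scales goes back to Dudley (1969).

We use the following theorem of Hanneke (2016). There is an absolute integer $c\ge1$ such that, for every class of VC dimension at most $d$ and all $\alpha,\gamma\in(0,1)$, some learner uses at most $(c/\alpha)(d+\ln(1/\gamma))$ independent labeled examples and has error at most $\alpha$ with probability at least $1-\gamma$. This holds for every input distribution and every target in the class.

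### 6.1. Upper Bounds

**Lemma 7** *Let $d\ge2$ and $C_0=660c$. For every $\mu$ and $u\in(0,1]$ there is a map $G:S\to S$ with*

$$D_\mu(G)\le20u,\qquad W_\mu(GP,GQ)\le144u\,(C_0/u)^d\Delta_d.$$

*Proof.* Write $\rho=\rho_\mu$, and choose an integer $J\ge0$ with $u\le2^{-J}<2u$. View $x\in S$ as the concept $f\mapsto f(x)$ on the domain $\mathcal F$. By Lemma 3, these concepts have VC dimension at most $d$.

For $1\le j\le J$, run Hanneke's learner with $\alpha=2^{-j-1}$ and $\gamma=4^{j-J-1}$. Use the same sample of rules from $\mu$ for all $x$. Replace the output by a nearest concept in $S$, which at most doubles the error. This gives a guess $g_j(x)\in S$ that depends on $x$ only through its pattern on at most $5cd\,2^j(J-j+1)$ rules. For each $x$,

$$\Pr[\rho(x,g_j(x))>2^{-j}]\le4^{j-J-1}.$$

Call this event a *failure* at level $j$.

Let $G_0$ be a constant map, and define

$$G_j(x)=\begin{cases}g_j(x)&\text{if }\rho(g_j(x),G_{j-1}(x))\le3\cdot2^{-j},\\ G_{j-1}(x)&\text{otherwise.}\end{cases}$$

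Put $G=G_J$.

*Distortion.* If there is no failure up to level $j$, induction shows that every guess so far is accepted and that $\rho(x,G_j(x))\le2^{-j}$. If the first failure is at level $j$, then

$$\rho(x,G(x))\le2^{1-j}+3\sum_{i\ge j}2^{-i}=8\cdot2^{-j}.$$

Consequently

$$\mathrm E\,\rho(x,G(x))\le2^{-J}+8\sum_{j=1}^J4^{j-J-1}2^{-j}\le5\cdot2^{-J}.$$

Fix an outcome of the random choices for which $D_\mu(G)\le10\cdot2^{-J}\le20u$.

*Transport.* Both $G_j(x)$ and $G_{j-1}(x)$ are determined by the pattern of $x$ on at most

$$\sum_{i=1}^j5cd\,2^i(J-i+1)\le20cd\,2^j(J-j+1)=:t_j$$

halfspaces. Put $k=J-j$. Since $(k+1)2^{-k}\le1$ and $d\ge2$, Lemma 4 gives

$$\Delta_{t_j}\le(C_02^J)^d\big((k+1)2^{-k}\big)^d\Delta_d\le(C_02^J)^d(k+1)^24^{-k}\Delta_d.$$

Let $\varphi$ be 1-Lipschitz. The function $\varphi\circ G_j-\varphi\circ G_{j-1}$ is determined by $t_j$ halfspaces and has absolute value at most $3\cdot2^{-j}$. Its expectations under $P$ and $Q$ therefore differ by at most $6\cdot2^{-j}\Delta_{t_j}$. Summing over $j$ and using (2),

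$$W_\mu(GP,GQ)\le6\cdot2^{-J}(C_02^J)^d\Delta_d\sum_{k\ge0}(k+1)^22^{-k}.$$

The last sum equals 12, which proves the claim. ∎

*Proof of the upper bounds in Theorem 3.* First put $u=C_0\delta^{1/d}$. If $u\le1$, Lemma 7 gives, for every $\mu$,

$$W_\mu(P,Q)\le D_\mu(G)+W_\mu(GP,GQ)\le164u.$$

Hence $\kappa\le164u$, which is also true when $u>1$. Theorem 1 gives $B_{\rm uc}\le328u$.

Next put $u=C_0\delta^{1/(d+1)}$. If $u\le1/3$, Lemma 7 gives $D_\mu(G)\le20u$ and $W_\mu(GP,GQ)\le144u^2$. Lemma 2 with $\eta=u$ and $\beta=164u$ yields $B_{\rm sh}\le826u$. If $u>1/3$, then $B_{\rm sh}\le3\le9u$. ∎

### 6.2. Discussion

Table 1 collects the results.

| Assumption | Shared features | User-centric features |
|---|---|---|
| $\Delta_r\le\delta$, $1\le r<d$ | $\Theta(1)$ | $\Theta(1)$ |
| $\Delta_r\le\delta$, $r\ge d$ | $\Theta(\delta^{1/(d+1)})$ | $\Theta(\delta^{1/d})$ |

*Table 1. Worst-case value of the optimized bound, without its sampling term, for linear rules in $\mathbb R^d$. Here $d\ge2$ and $r$ are fixed and $\delta\to0$.*

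**User-centric features have a provable advantage.** Take the pair (4) with $d=2$. Leaving the common mass $(1-\eta)(P+Q)/2$ in place shows that $\kappa(P',Q')\le\eta\,\kappa(P,Q)$. This is $O(t^{-2})$ by Theorems 1 and 3. So $B_{\rm uc}=O(t^{-2})$ while $B_{\rm sh}\ge1/(32t)$, and the square root in Theorem 1 cannot be improved.

**Total variation does not help.** Our lower bounds use $\lambda$ only through (1). They remain valid if the term $2(\lambda-1)$ is replaced by the smaller quantity $4\tau$.

**Actual transfer also suffers.** Fix any hypothesis space on $\mathcal Z$, and let $h_P$ and $h_Q$ minimize the two errors over it. For the rule supplied by Theorem 2,

$$\epsilon_Q(h_P)+\epsilon_P(h_Q)\ge\epsilon_Q(h_P)+\epsilon_P(h_P)\ge\frac{2\sigma}{\lambda+1}.$$

If we train on each user and test on the other, as Dredze et al. do, one of the two directions has error at least $\sigma/(\lambda+1)$. We make no such claim for a direction specified in advance.

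**The dependence on $\lambda$ is optimal.** Given any $P,Q$, let each user replace a message, with probability $1/(\lambda+1)$, by an independent draw from the other user's distribution. The induced distributions are within $\lambda$. If a rule has label frequencies $a$ and $b$, then

$$\epsilon_P(f)+\epsilon_Q(f)=\frac{2(a+b-2ab)}{\lambda+1}\le\frac{1+\Delta_1^2}{\lambda+1}.$$

For $d=2^k-1\ge3$, Theorem 2 gives the lower bound $(1-1/d)/(\lambda+1)$ with $\Delta_2$ arbitrarily small. In high dimension, careful design can thus be almost no better than replacing messages at random.

**Binary attributes allow the same failure in growing dimension.** Let $P,Q$ be the empirical distributions of two independent uniform samples of size $M=\lceil e^{d/40}\rceil$ from $\{\pm1\}^d$. A pair of these points differs in fewer than $d/3$ coordinates with probability at most $e^{-d/18}$. There are $2^{O(d^2)}$ events on the cube defined by two halfspaces. Hoeffding's inequality and union bounds show that, with high probability, the coordinate rules separate $P$ and $Q$ by $1/3$ while $\Delta_2=O(d/\sqrt M)$. This is a familiar property of samples in high dimension (Arora et al., 2017). It does not give Theorem 2, where the dimension stays fixed as the divergence tends to zero.

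## 7. Conclusions and Future Work

We determined how far feature design can reduce the transfer bound of Dredze et al. when the input distributions are known and finitely supported and the rule is unknown. For linear rules in $\mathbb R^d$ with $d\ge2$, similarity under $r$ halfspaces guarantees a small bound exactly when $r\ge d$. The optimal exponents are $1/(d+1)$ for shared features and $1/d$ for user-centric features. From dimension three onward, there are users between whom raw linear classifiers transfer almost perfectly, while every aligned representation is inaccurate for some rule.

The constants in Theorem 3 still differ by a factor of order $d$. We also do not know whether $1/3$ is the largest crossing number that can persist in three dimensions as $\Delta_2\to0$. Finally, our designer has complete knowledge of both message distributions and unlimited computation. It remains to determine how many unlabeled messages, and how much time, are needed to find comparable features.
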